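# Estimating the Attack Value of an Analytic Loss with Sublinearly Many Black-box Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, a score-based attack in dimension $D$ needs $\Omega(D)$ queries to find a near-optimal perturbation. We show that for analytic losses, the *value* of such a perturbation can be estimated with polynomially fewer queries. We assume exact function values, Euclidean geometry, and accuracy and regularity constants that are fixed as $D$ grows.

For concave quadratics with condition number at most $\kappa$, estimating the maximum to relative error $\epsilon$ takes $\Theta(D^{1-1/k})$ queries, except possibly at a discrete set of threshold values of $\epsilon$. Here $k$ is the number of Chebyshev iterations needed to reduce a residual by the factor $\epsilon$. For strongly concave analytic losses with a strongly concave analytic surrogate of mismatch $s$, we obtain error $O(s)^{k+2}$ from $O(D^{1-1/k})$ queries, and this power of $s$ is optimal. Without concavity, the loss reached by a fixed number of white-box $\ell_2$ gradient steps on an analytic loss can be predicted within $\epsilon$ from $O(D^{1-c/\log(1/\epsilon)})$ queries. The form of this exponent is optimal even for one step. Infinite differentiability alone does not allow sublinear estimation of the maximum.

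## 1 Introduction

Black-box attacks are often run to learn how vulnerable a model is. When an attack with a limited budget fails, the model may be robust, or the budget may have been too small. An evaluator wants to know what an attacker with full access would achieve.

Cheng et al. [1] met a simple case of this question while designing the prior-guided random gradient-free (P-RGF) method. To tune it, they estimate $\|\nabla f\|$ from a few queries, far too few to recover $\nabla f$. The gradient norm is also the value of the best unit $\ell_2$ attack on a linear loss. So a linear loss can be measured without being attacked.

It is unclear that this should extend to curved losses. A white-box attack evaluates its second gradient at a point that cannot be located with $o(D)$ queries. We show that it does extend, and we determine the cost.

- **Quadratic losses (Theorem 1).** As the accuracy improves, the complexity of estimating the maximum of a well-conditioned concave quadratic passes through $1, D^{1/2}, D^{2/3},\dots$. We locate every jump exactly. The lower bounds hold for all adaptive randomized algorithms and lose no logarithm.
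- **A transfer-based prior (Theorem 2).** For strongly concave analytic losses, transferring the optimum of a surrogate with mismatch $s$ misses the maximum by $O(s^2)$. Constantly many queries reduce the estimation error to $O(s^3)$, then $O(\sqrt D)$ queries reduce it to $O(s^4)$, and so on. Each budget is necessary.
- **Non-concave losses (Theorem 3).** For analytic losses, sublinearly many queries near the clean input predict the outcome of a fixed-length white-box $\ell_2$ attack. This covers tanh and softplus networks of bounded depth and bounded spectral norms.

## 2 Background

### 2.1 Adversarial setup

We put the clean input at the origin and write $f(x)$ for the loss at perturbation $x\in\mathbb R^D$. After one query we may assume $f(0)=0$. We consider two attack values.

The first is $\max f$, where $f$ includes a quadratic penalty on the perturbation. A smooth loss becomes strongly concave when the penalty is large enough.

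The second is the loss after $n$ steps of projected gradient ascent (PGD):
$$x_{t+1}=\Pi\Big(x_t+\eta\,\frac{\nabla f(x_t)}{\max\{\|\nabla f(x_t)\|,\tau\}}\Big).\tag{1}$$
Here $\Pi$ projects onto an $\ell_2$ ball around the origin, and the fixed constant $\tau\in(0,1]$ prevents division by zero.

### 2.2 Score-based attacks

The random gradient-free (RGF) method [2] draws $q$ uniform unit vectors $u_i$ and estimates the gradient by
$$\hat g=\frac Dq\sum_{i=1}^q (u_i^\top\nabla f)\,u_i .$$
Each inner product is a finite difference. The estimate is unbiased, but is almost entirely noise when $q\ll D$. Prior-guided methods [1, 3, 4] improve it with a surrogate direction. Recent lower bounds for exact function values [5, 6] are at least linear in $D$. These works concern finding a good point.

### 2.3 Estimating a scalar

The closest earlier work is that of Kong and Valiant [7]. They estimate the optimal loss of linear regression from sublinearly many i.i.d. samples, by combining unbiased moment estimates with a polynomial approximation of $1/x$. For well-conditioned covariances they prove upper and lower bounds with exponent $1-\Theta(1/\log(1/\epsilon))$. Our quadratic upper bound follows their strategy. The new parts here are the exact thresholds against adaptive noiseless queries and the treatment of non-quadratic losses, surrogates and iterative attacks.

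Akhavan et al. [8] estimate a minimum from noisy queries by running an optimizer. Hayashi and Yoshida [9] estimate the minimum of a quadratic from sampled entries, with additive error on the scale $D^2$. Robustness scores based on local information [10, 11] have been compared with attacks empirically. The exponent $1-1/k$ also occurs in the query complexity of Forrelation [12].

We use several established tools: tree expansions [13], analytic continuation by conformal mapping, rotational symmetrization of queries [14], Gaussian tridiagonalization [15], and moment matching [16]. Our expansion around a surrogate is analogous to higher-order bias correction in statistics [17].

## 3 Methodology

### 3.1 Value estimation framework

An algorithm makes at most $N$ adaptive queries anywhere in $\mathbb R^D$ and receives exact values of $f$. It may be randomized, and must succeed with probability at least $2/3$ on every loss in the class. Only queries to $f$ are counted. Constants hidden in query bounds may depend on every parameter except $D$. Lower bounds are for sufficiently large $D$.

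**Definition 1.** The class $\mathcal A(M,\rho)$ consists of the functions $f:\mathbb R^D\to\mathbb R$ with $f(0)=0$ that extend holomorphically to the tube $\{z\in\mathbb C^D:\|\operatorname{Im}z\|<\rho\}$ and satisfy $\|\nabla f(z)\|\le M(1+\|z\|)$ there.

For a tensor $X$, let $\|X\|$ be the supremum of $|X[u_1,\dots,u_j]|$ over unit vectors. Cauchy's estimates give, for $j\ge1$,
$$\|\nabla^j f(z)\|\le C(j,\rho,R)\,M\qquad\text{if }\|z\|\le R,\ \|\operatorname{Im}z\|\le\rho/2.\tag{2}$$

For example, take the cross-entropy loss of a depth-$\ell$ feedforward tanh or softplus network whose weight matrices have spectral norm at most $B$, where $B\ge1$. Both activations have derivative at most $2$ in modulus on the strip $|\operatorname{Im}z|<\pi/4$. So each layer multiplies the norm of the imaginary part, and of the Jacobian, by at most $2B$. When the logits lie in this strip, log-sum-exp is holomorphic with gradient norm at most $\sqrt2$. Hence the loss, shifted to vanish at $0$, lies in $\mathcal A\big(3(2B)^\ell,\frac\pi4(2B)^{-\ell}\big)$, whatever the dimension and widths.

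### 3.2 Tree RGF method

Take a finite tree, and place at each vertex $a$ a symmetric tensor $X_a$ whose order is the degree of $a$. Contracting along all edges gives a number $Y$, the *value* of the tree. A vertex is *black-box* if its tensor is a derivative of the unknown function at a fixed point $x_0$. All other tensors are known.

A single edge gives $\|\nabla f\|^2$. A path gives $\nabla f^\top(\nabla^2f)^j\nabla f$. A star with three leaves gives $\nabla^3f[\nabla f,\nabla f,\nabla f]$.

> **Algorithm 1** Tree random gradient-free method
>
> **Input:** A tree rooted at a black-box vertex; number of directions $q$.
> **Output:** An estimate $\hat Y$ of its value.
>
> 1. Visit the non-root vertices from the leaves upward. At vertex $a$, let $y_1,\dots,y_m$ be the vectors sent by its children.
> 2. If $X_a$ is known, send $X_a[y_1,\dots,y_m,\cdot]$ to the parent.
> 3. Otherwise, draw fresh uniform unit vectors $u_1,\dots,u_q$ and send $\frac Dq\sum_i X_a[y_1,\dots,y_m,u_i]\,u_i$.
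> 4. At the root $a$, return $X_a[y_1,\dots,y_m]$.

Each required scalar is computed from $2^d$ queries:
$$\nabla^df(x_0)[y_1,\dots,y_d]\approx(2\sigma)^{-d}\sum_{\iota\in\{\pm1\}^d}\iota_1\cdots\iota_d\,f\Big(x_0+\sigma\sum_i\iota_iy_i\Big).$$
This is exact for quadratics. On $\mathcal A(M,\rho)$, all vectors in the algorithm are bounded in terms of $D$ and the fixed parameters. By (2), we can therefore fix $\sigma>0$ in advance so that the total finite-difference error is as small as we wish. We omit this error below.

**Lemma 1.** *Suppose the tree has at most $k+1$ black-box vertices, and let $P=\prod_a\|X_a\|$. Algorithm 1 uses $O(q)$ queries, is unbiased, and satisfies*
$$\operatorname{Var}\hat Y\le P^2\,\frac{(1+2D/q)^k-1}{D}.$$
*In particular, if $q\ge KD^{1-1/k}$, then $\operatorname{Var}\hat Y\le P^2\big((1+2/K)^k-1\big)$.*

Each RGF step inflates the variance by about $D/q$, but the final scalar retains only a $1/D$ share of the noise. The output can therefore be accurate even though no estimated vector is. For a single edge, Algorithm 1 is the squared-norm estimator of [1].

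### 3.3 Application to quadratic losses

Let $T_k$ be the Chebyshev polynomial of degree $k$. For $\kappa>1$, put
$$\epsilon_k(\kappa)=1\Big/T_k\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

**Theorem 1.** *Consider estimating $\max f$ to relative error $\epsilon\in(0,1)$, where*
$$f(x)=b^\top x-\tfrac12x^\top Ax,\qquad I\preceq A\preceq\kappa I,$$
*and $A,b$ are unknown.*

*(a) If $k\ge1$ and $\epsilon>\epsilon_k(\kappa)$, then $O(D^{1-1/k})$ queries suffice.*

*(b) If $k\ge2$ and $\epsilon<\epsilon_{k-1}(\kappa)$, then $\Omega(D^{1-1/k})$ queries are necessary, even under the promise $\frac12\le\|b\|^2\le4$.*

For $\kappa=2$, the theorem gives the following complexities.

| Relative error | Queries |
|---|---|
| $1/3<\epsilon<1$ | $O(1)$ |
| $1/17<\epsilon<1/3$ | $\Theta(D^{1/2})$ |
| $1/99<\epsilon<1/17$ | $\Theta(D^{2/3})$ |
| $1/577<\epsilon<1/99$ | $\Theta(D^{3/4})$ |

### 3.4 Incorporating a transfer-based prior

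Now let $h$ be a fully known surrogate loss. We expand $\max\big(h+t(f-h)\big)$ at $t=0$, estimate its coefficients with Algorithm 1, and continue analytically to $t=1$. Derivatives of $h$ are known vertices and add no sampling noise.

**Theorem 2.** *Fix $M\ge1$ and $\rho>0$. There are $c,C>0$ and $\theta_0<1$, depending only on $M,\rho$, such that the following holds for all $0<s\le M$ and $k\ge1$. Consider pairs with*
$$h\in\mathcal A(M,\rho),\qquad f-h\in\mathcal A(s,\rho),\qquad \nabla^2h\preceq-I,\quad\nabla^2f\preceq-I\ \text{ on }\mathbb R^D.$$

*(a) $O(D^{1-1/k})$ queries suffice to estimate $\max f$ within $C\min\{Cs,\theta_0\}^{k+2}$.*

*(b) Estimating $\max f$ within $(cs)^{k+2}$ requires $\Omega(D^{1-1/(k+1)})$ queries, even if $h=-\frac12\|x\|^2$ and $f$ is quadratic.*

For sufficiently small additive error $\epsilon$, the optimal exponent of $D$ is therefore
$$1-\Theta\Big(\frac{\log(2+1/s)}{\log(1/\epsilon)}\Big),$$
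with constants depending only on $M,\rho$. Thus a better surrogate lowers the exponent. The mismatch need not be small: without a surrogate, one takes $h=-\frac12\|x\|^2$ and increases $M$ by one.

### 3.5 Predicting white-box attacks

We now drop concavity. The *record* of points $x_0,\dots,x_t$ is the list $\Gamma_t$ of all $f(x_i)$ and $\nabla f(x_i)^\top\nabla f(x_j)$ with $i,j\le t$. An *$n$-step gradient attack* starts at $x_0=0$ and sets
$$x_t=\sum_{i<t}\alpha_{ti}\nabla f(x_i),\qquad(\alpha_{ti})_{i<t}=\Phi_t(\Gamma_{t-1}),\qquad t=1,\dots,n.$$
The known maps $\Phi_t$ are bounded, Lipschitz and independent of $D$.

PGD (1) is such an attack. Its normalization and projection factors are Lipschitz functions of squared norms computable from the record. The record is bounded a priori, so its entries can be clipped to make $\Phi_t$ globally Lipschitz.

**Theorem 3.** *(a) Fix $M,\rho$ and an $n$-step gradient attack. There is $C$ such that, for every $0<\epsilon<1/2$, the record $\Gamma_n$ can be estimated entrywise within $\epsilon$ on $\mathcal A(M,\rho)$ using $O(D^{1-1/k})$ queries, where $k=\lceil C\log(1/\epsilon)\rceil$. The queries can be confined to any neighborhood of the clean input.*

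*(b) If $M\ge2$, there is $c=c(\rho)>0$ such that for every $k\ge2$, estimating $f(x_1)$ within $c^k$ on $\mathcal A(M,\rho)$ requires $\Omega(D^{1-1/k})$ queries. Here $x_1$ is one step of (1) with unit step size and unit radius.*

## 4 Limits of sublinear estimation

The savings do not extend to finding the perturbation, or to all smooth losses. Part (a) below is standard and is included for comparison.

**Proposition 1.** *(a) Let $f(x)=s\,b^\top x-\frac12\|x\|^2$, where $b$ is a uniform unit vector. For $\delta>0$, any point $\hat x$ found with $N<D$ queries satisfies*
$$\Pr[f(\hat x)\ge\delta\max f]\le\frac{N+1}{\delta D}.$$

*(b) There are an absolute constant $\epsilon>0$ and a class of $C^\infty$ losses on which estimating $\max f$ within $\epsilon$ takes more than $D/8$ queries. These losses satisfy $\|\nabla f(0)\|=2$ and $-3I\preceq\nabla^2f\preceq-I$, and each higher derivative is bounded independently of $D$.*

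## 5 Conclusion

Gradient norm estimation is the first level of a hierarchy whose $k$-th level costs $D^{1-1/k}$ queries. For analytic losses, this hierarchy measures attacks that the same budget cannot carry out.

The results are asymptotic in $D$. Their constants can be very large, and high-order differences need high precision, so we make no claim of practical efficiency. They do not cover noisy scores, ReLU networks, $\ell_\infty$ attacks, or the global maximum of a non-concave loss.

## Appendix A. Proofs of the upper bounds

### A.1 Proof of Lemma 1

The output is the value of the tree after inserting an independent matrix $Q=\frac Dq\sum_iu_iu_i^\top$ on the edge above each non-root black-box vertex. There are at most $k$ such edges. Since $\mathbb EQ=I$, the output is unbiased. The fourth moments of the sphere give, for every matrix $X$,
$$\mathbb E\langle X,Q-I\rangle^2=\frac{2D}{q(D+2)}\Big(\|X_{\rm sym}\|_F^2-\frac{(\operatorname{tr}X)^2}{D}\Big)\le\frac2q\|X\|_F^2.\tag{3}$$

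Write each $Q$ as $I+(Q-I)$ and expand. Then
$$\hat Y-Y=\sum_{E\ne\emptyset}\Big\langle X_E,\bigotimes_{e\in E}(Q_e-I)\Big\rangle .$$
Here $E$ ranges over sets of randomized edges, and $X_E$ is the tensor obtained by cutting the edges in $E$ and contracting the others. The summands are uncorrelated. The covariance operator of a tensor product of independent centered factors is the tensor product of their covariance operators. By (3), the summand for $E$ has variance at most $(2/q)^{|E|}\|X_E\|_F^2$.

Cutting $j\ge1$ edges leaves $j+1$ components with $2j$ open indices in total, and $X_E$ is their tensor product. Inserting unit vectors and contracting from the leaves shows that each component has norm at most the product of its vertex norms. A tensor of order $l\ge1$ satisfies $\|X\|_F^2\le D^{l-1}\|X\|^2$, as one sees by fixing $l-1$ indices. Hence
$$\|X_E\|_F^2\le D^{2j-(j+1)}P^2,\qquad \operatorname{Var}\hat Y\le P^2\sum_{j=1}^k\binom kj\Big(\frac2q\Big)^jD^{j-1}.$$
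This is the first bound. If $q\ge KD^{1-1/k}$, then $(2/q)^jD^{j-1}\le(2/K)^j$ for $j\le k$, which gives the second. ∎

By Chebyshev's inequality and a union bound, any fixed finite family of such trees can be estimated simultaneously with $O(D^{1-1/k})$ queries, each within any fixed multiple of its $P$.

### A.2 Proof of Theorem 1(a)

Let
$$R_k(\lambda)=\epsilon_k(\kappa)\,T_k\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big).$$
Since $R_k(0)=1$, the function $p(\lambda)=(1-R_k(\lambda))/\lambda$ is a polynomial of degree $k-1$. On $[1,\kappa]$ it satisfies $|p(\lambda)-1/\lambda|\le\epsilon_k/\lambda$. So $\frac12b^\top p(A)b$ approximates $\max f=\frac12b^\top A^{-1}b$ to relative error $\epsilon_k$.

For $j\le k-1$, the moment $b^\top A^jb$ is, up to sign, the value of a path with $j+2\le k+1$ vertices and $P\le\kappa^j\|b\|^2$. Also $\max f\ge\|b\|^2/(2\kappa)$. Lemma 1 with a large constant $K$ therefore makes the additional relative error smaller than $\epsilon-\epsilon_k$. ∎

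### A.3 Analytic continuation

Let $\Omega_r=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<r\}$.

**Lemma 2.** *There is a non-increasing function $\theta(r)\in(0,1)$ with $\theta(r)\le1/r$ and the following property. For every $r,m$ there are real weights $c_0,\dots,c_m$ such that*
$$\Big|F(1)-\sum_{j=0}^mc_jF^{(j)}(0)\Big|\le\frac{\theta(r)^{m+1}}{1-\theta(r)}\sup_{\Omega_r}|F|$$
*for every $F$ that is holomorphic on $\Omega_r$ and real on $[0,1]$.*

*Proof.* Let $\phi$ map the unit disc conformally onto $\Omega_r$ with $\phi(0)=0$, and set $\theta(r)=|\phi^{-1}(1)|$. The Taylor coefficients of $F\circ\phi$ are bounded by $\sup|F|$. Those of order at most $m$ are fixed linear combinations of $F(0),\dots,F^{(m)}(0)$. Truncate this series, evaluate it at $\phi^{-1}(1)$, and take real parts.

By the Schwarz lemma, enlarging the domain cannot increase $\theta$. For $r>1$, comparison with the disc of radius $r$ gives $\theta(r)\le1/r$. For $r\le1$ this bound is trivial. ∎

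### A.4 Proof of Theorem 2(a)

Put $e=f-h$ and $f_t=h+te$. For $t\in[0,1]$, the function $f_t$ is $1$-strongly concave. Its maximizer $x(t)$ satisfies $\|x(t)\|\le\|\nabla f_t(0)\|\le2M$. Let $V(t)=f_t(x(t))$.

**Continuation.** Fix $t_0\in[0,1]$ and let $H_0=\nabla^2f_{t_0}(x(t_0))$, so that $\|H_0^{-1}\|\le1$. Define
$$\Psi_t(z)=z-H_0^{-1}\nabla f_t(z).$$
By (2), for complex $t$ and $\|z-x(t_0)\|\le\rho/2$,
$$\|\nabla\Psi_t(z)\|\le C\big(\|z-x(t_0)\|+s|t-t_0|\big),\qquad\|\Psi_t(x(t_0))-x(t_0)\|\le Cs|t-t_0|.$$
Choose $r_1\le\rho/2$ small, and then $r$ small, both depending only on $M,\rho$. For $|t-t_0|<r/s$, the map $\Psi_t$ is then a $\frac12$-contraction of the closed complex ball of radius $r_1$ about $x(t_0)$ into itself.

Its fixed point is a uniform limit of holomorphic iterates, so it is holomorphic in $t$. For $t\in[0,1]$ the fixed point is real and hence equals $x(t)$. By the identity theorem, these local extensions agree on overlaps. Thus $x$ and $V$ extend holomorphically to $\Omega_{r/s}$. There $|h(x(t))|\le C$ and $|te(x(t))|\le(1+r/s)Cs$, so $|V|$ is bounded in terms of $M,\rho$ alone.

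Apply Lemma 2 with $m=k+1$, and put $\theta_0=\theta(r/M)$. The numbers $V(0),\dots,V^{(k+1)}(0)$ determine $V(1)=\max f$ within $C\min\{s/r,\theta_0\}^{k+2}$.

**Tree expansion.** The point $x_0=x(0)$, the matrix $H=-\nabla^2h(x_0)$ and the value $V(0)$ are known. With $\Delta(t)=x(t)-x_0$, stationarity near $t=0$ reads
$$\Delta=H^{-1}\Big(t\sum_{m\ge0}\frac{\nabla^{m+1}e(x_0)[\Delta^m,\cdot]}{m!}+\sum_{m\ge2}\frac{\nabla^{m+1}h(x_0)[\Delta^m,\cdot]}{m!}\Big).$$
Since $\Delta(0)=0$, the coefficient of $t^j$ on the right involves only earlier coefficients of $\Delta$. By induction, the coefficient of $t^j$ in $\Delta$ is a finite combination of trees with one open index and exactly $j$ vertices carrying derivatives of $e$. The other vertices carry $H^{-1}$ or derivatives of $h$. The trees and their weights depend only on $j$.

Stationarity also gives $V'(t)=e(x_0+\Delta(t))$. Hence, for $j\ge1$, $V^{(j)}(0)$ is a fixed combination of tree values with $j$ black-box vertices. One query to $f$ evaluates $e$, and (2) bounds all vertex norms independently of $D$. Lemma 1 estimates these trees for $j\le k+1$ to any fixed accuracy with $O(D^{1-1/k})$ queries. Choose that accuracy so that the sampling error is at most the continuation bound. ∎

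### A.5 Proof of Theorem 3(a)

First treat the coefficients $\alpha=(\alpha_{ti})$ as free parameters. Let $\mathcal Q$ be a real cube, centered at $0$, containing every array that the maps $\Phi_t$ can produce. Let $\Gamma(\alpha)$ be the record generated by $\alpha$.

For $\alpha\in\mathcal Q$, the growth bound on $\nabla f$ bounds every iterate independently of $D$. By (2) and induction on the step, a sufficiently small complex change of size $\delta$ in $\alpha$ moves each iterate by at most $C\delta$. In particular, the iterates stay in the tube of width $\rho/2$. So $\Gamma$ is holomorphic and bounded on a complex neighborhood of $\mathcal Q$, with width and bound independent of $D$. It follows that:

- $\Gamma$ is $C$-Lipschitz on $\mathcal Q$.
- For some fixed $r>0$, the map $u\mapsto\Gamma(u\alpha)$ is holomorphic and bounded by $C$ on $\Omega_r$, uniformly over $\alpha\in\mathcal Q$.

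Expand $x_t=u\sum_{i<t}\alpha_{ti}\nabla f(x_i)$ at $u=0$. By induction, the coefficient of $u^j$ in $x_t$ is a combination of trees with one open index and $j$ vertices, each a derivative of $f$ at $0$. The coefficient of $u^j$ in $f(x_t)$ therefore uses trees with $j+1$ vertices. The same coefficient in an inner product of gradients uses trees with $j+2$ vertices. All weights are known polynomials in $\alpha$.

Apply Lemma 2 with $m=k-1$, and Lemma 1 to all trees with at most $k+1$ vertices. With probability at least $2/3$, one batch of $O(D^{1-1/k})$ queries yields a function $\hat\Gamma$ with
$$\sup_{\alpha\in\mathcal Q}\|\hat\Gamma(\alpha)-\Gamma(\alpha)\|_\infty\le\delta:=C\theta(r)^k,$$
where $C$ does not depend on $k$.

Now simulate the attack by setting $\hat\alpha_t=\Phi_t\big(\hat\Gamma_{t-1}(\hat\alpha_1,\dots,\hat\alpha_{t-1},0,\dots,0)\big)$. The true record $\Gamma_{t-1}$ depends only on the first $t-1$ rows of the array. So the true coefficients $\alpha_t$ satisfy
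$$\|\hat\alpha_t-\alpha_t\|\le C\Big(\delta+\sum_{i<t}\|\hat\alpha_i-\alpha_i\|\Big).$$
Since $n$ is fixed, induction gives $\|\hat\alpha-\alpha\|\le C'\delta$. Thus $\hat\Gamma(\hat\alpha)$ is within $C''\theta(r)^k$ of the true record, and $k=O(\log(1/\epsilon))$ suffices. Taking $\sigma$ small confines the queries to any neighborhood of $0$. ∎

## Appendix B. Proofs of the lower bounds

Let $E_N$ be the span of the first $N$ coordinate vectors, and let $P_N$ be the projection onto it. We write TV for total variation distance. A test that is correct with probability $2/3-o(1)$ under each of two laws forces their TV to be at least $1/3-o(1)$.

### B.1 Removing adaptivity

**Lemma 3.** *Let $f$ be random, with $f\circ O$ distributed as $f$ for every fixed orthogonal $O$. For any deterministic algorithm making $N\le D$ queries, there is a random orthogonal $O_N$ such that:*

- *$f\circ O_N$ is distributed as $f$;*
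- *all queries lie in $O_NE_N$;*
- *the transcript is a function, determined by the algorithm alone, of the restriction of $f\circ O_N$ to $E_N$.*

*Proof.* Orthonormalize the queries in order, adding an arbitrary new direction whenever a query is linearly dependent. Complete the first $t$ directions to an orthogonal matrix $O_t$ by a fixed rule, and put $O_0=I$. The first $t$ answers can be computed successively from $(f\circ O_t)|_{E_t}$. Moreover, $O_{t+1}=O_tV_t$, where $V_t$ fixes $E_t$ pointwise and depends only on this restriction.

Suppose $F=f\circ O_t$ is distributed as $f$. Let $U$ be an independent Haar element of the group fixing $E_t$ pointwise. Then $F\circ U$ has the same law as $F$ and the same restriction to $E_t$. Hence $F\circ V_t$ has the law of $F\circ UV_t$. Given $F$, the matrix $UV_t$ is again Haar, so this is the law of $f$. Induction completes the proof. ∎

For randomized algorithms we condition on the seed. Thus, for two rotation-invariant laws, the TV between transcripts is at most the TV between the restrictions to $E_N$.

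### B.2 Compressions with matching moments

A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it.

**Lemma 4.** *Fix $k\ge2$, $\nu>0$, a symmetric $k\times k$ matrix $J$, and unit vectors $v_\pm$ with*
$$v_+^\top J^iv_+=v_-^\top J^iv_-\qquad(0\le i\le k-2).$$
*Let $g\in\mathbb R^N$ and $Z\in\mathbb R^{N\times k}$ be standard Gaussian and let $W$ be GOE, all independent. There is $c\in(0,1]$ such that, for $N=\lfloor cD^{1-1/k}\rfloor$ and large $D$, the laws of*
$$y=g+Zv/\nu,\qquad B=W+ZJZ^\top/\sqrt D$$
*for $v=v_+$ and $v=v_-$ are within TV distance $1/4$.*

*Proof.* Put $\eta=\sqrt{N/D}$. Then $\eta\to0$ and $\eta^k\le D^{-1/2}$. Constants below depend only on $k,\nu,J$.

**Step 1: an exact tridiagonal model.** Start from $(y_0,B_0)=(y,B)$. At step $t$, rotate $y_t$ to $\beta_t=\|y_t\|$ times the first coordinate vector, and write the rotated matrix as
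$$\begin{pmatrix}a_t&y_{t+1}^\top\\y_{t+1}&B_{t+1}\end{pmatrix}.$$
The numbers $(\beta_t,a_t)_{t<N}$ determine $(y,B)$ up to rotation. Both laws are rotation invariant, so it suffices to compare the laws of these numbers.

We claim that, conditionally on the preceding steps,
$$y_t=g_t+Z_tw_t,\qquad B_t=W_t+Z_tJZ_t^\top/\sqrt D .$$
Here $g_t$ is standard Gaussian, $W_t$ is GOE, the rows of $Z_t$ are i.i.d. $\mathcal N(0,\Sigma_t)$, and the three are independent. This holds initially with $w_0=v/\nu$ and $\Sigma_0=I$. Define
$$p_t=1+w_t^\top\Sigma_tw_t,\qquad\Sigma_{t+1}=\Sigma_t-\Sigma_tw_tw_t^\top\Sigma_t/p_t.\tag{4}$$
Then $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+w_tw_t^\top$, so $0\prec\Sigma_t\preceq I$.

Gaussian conditioning gives $Z_t=y_t(\Sigma_tw_t)^\top/p_t+\tilde Z$, where $\tilde Z$ is independent of $y_t$ and has i.i.d. $\mathcal N(0,\Sigma_{t+1})$ rows. The rotation preserves the laws of $\tilde Z$ and $W_t$. After it, the first row of $Z_t$ is
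$$z_t=\beta_t\Sigma_tw_t/p_t+\Sigma_{t+1}^{1/2}\xi_t,\qquad\xi_t\sim\mathcal N(0,I_k).\tag{5}$$
The other rows are independent $\mathcal N(0,\Sigma_{t+1})$ vectors. Conditioning also on $\xi_t$ and $a_t$ proves the claim for $t+1$, with
$$w_{t+1}=Jz_t/\sqrt D.\tag{6}$$

We reveal the $\xi_t$ to the observer, which can only increase TV. The observations then have the successive conditional laws
$$\beta_t\sim\sqrt{p_t}\,\chi_{N-t},\qquad\xi_t\sim\mathcal N(0,I_k),\qquad a_t\sim\mathcal N(m_t,2),\quad m_t=z_t^\top Jz_t/\sqrt D.$$
Under either hypothesis, (4)–(6) compute $p_t$ and $m_t$ from the preceding observations. We will use, for $p\ge1$,
$$\mathrm{KL}(\sqrt p\,\chi_d\,\|\,\chi_d)\le\tfrac d4(p-1)^2,\qquad\mathrm{KL}(\mathcal N(m,2)\,\|\,\mathcal N(0,2))=\tfrac14m^2.\tag{7}$$

**Step 2: the steps $t\ge k$.** Write $|X|_4=(\mathbb E\|X\|^4)^{1/4}$. The variable $\beta_t/\sqrt{p_t}$ is independent of the past and has $L^4$ norm at most $2\sqrt N$. By (5) and (6),
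$$|z_t|_4\le2\sqrt N\,|w_t|_4+C,\qquad|w_{t+1}|_4\le C\eta\,|w_t|_4+C/\sqrt D.$$
For large $D$ this gives $|w_t|_4\le C(C\eta)^t+C/\sqrt D$. For $t\ge k$ we therefore have $|w_t|_4\le C/\sqrt D$ and $|z_t|_4\le C$.

Under each hypothesis, modify the process by setting $p_t=1$ and $m_t=0$ for all $t\ge k$. By (7) and the chain rule, the KL divergence of the original process relative to the modified one is at most
$$\sum_{t=k}^{N-1}C\Big(N|w_t|_4^4+\frac{|z_t|_4^4}D\Big)\le CN\Big(\frac N{D^2}+\frac1D\Big)\le C'\eta^2.$$
By Pinsker's inequality, the modification costs $O(\eta)$ in TV. After it, the observations from step $k$ onward are independent of the earlier ones and have the same law under both hypotheses.

**Step 3: the steps $t<k$.** Call a history *good* if all its entries satisfy $\beta_t\le L\sqrt N$ and $\|\xi_t\|\le L$. The moment bounds above give $\mathbb E\beta_t^2\le CN$. So we can fix $L$, independently of $c$ and $D$, such that the first $k$ steps are good with probability at least $0.9$ under either hypothesis.

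Rescale by $K=\eta J$, $\gamma_t=\beta_t/\sqrt N$, $\zeta_t=\xi_t/\sqrt N$ and $\bar z_t=z_t/\sqrt N$. Then (4) is unchanged, and
$$\bar z_t=\gamma_t\Sigma_tw_t/p_t+\Sigma_{t+1}^{1/2}\zeta_t,\qquad w_{t+1}=K\bar z_t,\qquad m_t/\sqrt N=\bar z_t^\top K\bar z_t.$$
Neither $N$ nor $D$ appears in this recursion. Let $F(K,v,\gamma,\zeta)$ denote $p_t$ or $m_t/\sqrt N$ for some $t<k$. It is smooth, and at $K=0$ it does not depend on $\zeta$. Bounding its mixed derivative in $K$ and $\zeta$ on a compact set gives, on good histories,
$$|F(K,v,\gamma,\zeta)-F(K,v,\gamma,0)|\le C\|K\|\,\|\zeta\|\le C'\eta/\sqrt N.\tag{8}$$

Now take $\zeta=0$, and put $\mu_i=v^\top K^iv$, so that $\mu_0=1$. By induction, $w_t$ and $\bar z_t$ are finite combinations of the vectors $K^iv$, and $\Sigma_t-I$ is a finite combination of the matrices $K^ivv^\top K^j$. The coefficients are fixed rational functions of $\gamma$ and of finitely many moments $\mu=(\mu_1,\mu_2,\dots)$, and the only divisions are by the $p_i$. So $F(K,v,\gamma,0)$ is such a rational function too.

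At $\mu=0$, which is realized by $K=0$, we have $p_0=1+\nu^{-2}$ and $p_i=1$ for $i\ge1$. The rational function is therefore Lipschitz in $\mu$ near $0$, uniformly over $\gamma\in[0,L]^k$. The two hypotheses have equal $\mu_i$ for $i\le k-2$, and $\mu_i=O(\eta^i)$. Hence
$$|F(K,v_+,\gamma,0)-F(K,v_-,\gamma,0)|\le C\eta^{k-1}.\tag{9}$$

By (7), scaling and Pinsker's inequality, the two conditional laws of $\beta_t$ differ in TV by at most $\sqrt N\,|p_t^+-p_t^-|$. Those of $a_t$ differ by at most $|m_t^+-m_t^-|$. On a common good history, (8) and (9) bound both quantities by $C(\eta+\sqrt N\eta^{k-1})$. Finally, $\sqrt N\eta^{k-1}\le c^{k/2}$.

Couple the observations one at a time for as long as the histories agree and are good. Together with Step 2, this gives
$$\mathrm{TV}\le0.1+C\eta+Cc^{k/2}.$$
This is at most $1/4$ for small $c$ and large $D$. ∎

### B.3 Proof of Theorem 1(b)

**Two spectral measures.** Choose a closed interval inside $(1,\kappa)$ whose endpoint ratio $\kappa'$ satisfies $\delta:=\epsilon_{k-1}(\kappa')>\epsilon$. Let $R$ be the Chebyshev polynomial of degree $k-1$ on this interval, scaled so that $R(0)=1$. It takes the values $\pm\delta$ alternately at $k$ points $\lambda_1<\dots<\lambda_k$ of the interval.

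The divided-difference weights $\omega_i=\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}$ alternate in sign and annihilate polynomials of degree at most $k-2$. Multiply them by a common factor so that $\sum_i|\omega_i|=2$ and $\omega_iR(\lambda_i)=\delta|\omega_i|$. Define
$$(v_\pm)_i=\sqrt{\max\{\pm\omega_i,0\}},\qquad V_\pm=\sum_i(v_\pm)_i^2/\lambda_i.$$
Since $\sum_i\omega_i=0$, the vectors $v_\pm$ are unit vectors. Since $(1-R(\lambda))/\lambda$ has degree $k-2$,
$$V_+-V_-=\sum_i\frac{\omega_i}{\lambda_i}=\sum_i\frac{\omega_iR(\lambda_i)}{\lambda_i}=\delta(V_++V_-).$$
Consequently,
$$(1-\epsilon)V_+>(1+\epsilon)V_-.\tag{10}$$

**The random losses.** Let $\Lambda=\operatorname{diag}(\lambda_i-\lambda_1)$. Take independent standard Gaussian $g\in\mathbb R^D$ and $Z\in\mathbb R^{D\times k}$, and an independent $D\times D$ GOE matrix $W$. Set
$$A=\lambda_1I+\frac{Z\Lambda Z^\top}D+\frac{\nu W}{\sqrt D},\qquad b=\frac{Zv_\pm+\nu g}{\sqrt D}.$$
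Both laws are rotation invariant.

Let $A_0,b_0$ be these quantities at $\nu=0$. Since $Z^\top Z/D\to I_k$ in probability, the spectrum of $A_0$ lies in $[\lambda_1,\lambda_k+o(1)]$. For the same reason, $\|b_0\|\to1$ and $b_0^\top A_0^{-1}b_0\to V_\pm$. With probability $1-o(1)$, we also have $\|W\|\le3\sqrt D$ and $\|g\|\le2\sqrt D$.

Thus, for a small fixed $\nu>0$, with probability $1-o(1)$ the instance satisfies the promise and $b^\top A^{-1}b=V_\pm+O(\nu)$. By (10), if $\nu$ is small enough, an estimate with relative error $\epsilon$ identifies the sign.

The restriction of $f$ to $E_N$ is determined by the pair $(y,B)$ of Lemma 4 with $J=\Lambda/\nu$. The required moments agree because $\omega$ annihilates polynomials of degree at most $k-2$. By Lemmas 3 and 4, transcripts of length $\lfloor cD^{1-1/k}\rfloor$ are within TV distance $1/4$. They cannot identify the sign with probability $2/3-o(1)$. ∎

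### B.4 Proof of Theorem 2(b)

Apply Theorem 1(b) with $k+1$ in place of $k$, with $\kappa=1+s$, and with relative error $\epsilon_k(\kappa)/2$. Rescale its instances to
$$f(x)=\tfrac s2\,b^\top x-\tfrac12x^\top Ax.$$
For $h=-\frac12\|x\|^2$, we have $f-h\in\mathcal A(s,\rho)$ and $\max f\ge s^2/(16(1+s))$. Since $T_k(u)\le(2u)^k$ for $u\ge1$, we also have $\epsilon_k(\kappa)\ge(s/(4+2s))^k$.

With $c=1/(8+8M)$, additive error $(cs)^{k+2}$ therefore implies relative error at most $\epsilon_k(\kappa)/2$. This requires $\Omega(D^{1-1/(k+1)})$ queries. ∎

### B.5 Proof of Theorem 3(b)

Let $b$ be a uniform unit vector, and let $G$ be an independent tensor of order $k$ with i.i.d. $\mathcal N(0,1/D)$ entries. With $R=4\rho$, define
$$f_\pm(z)=b^\top z+\theta^k\,\frac{G[z,\dots,z]\pm(b^\top z)^k}{(1+z^\top z/R^2)^k}.$$
Both laws are rotation invariant. A union bound over products of $\frac12$-nets of the sphere, each of size at most $5^D$, gives $\|G\|\le2^{k+1}\sqrt k$ with probability $1-o(1)$.

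On the tube of width $2\rho$,
$$\operatorname{Re}(1+z^\top z/R^2)\ge\tfrac34+\|\operatorname{Re}z\|^2/R^2.$$
The fraction in $f_\pm$ is therefore bounded there by $C(\rho)^k$. By Cauchy's estimate, a small $\theta=\theta(\rho)>0$ ensures $f_\pm\in\mathcal A(2,\rho)$.

Since $k\ge2$, we have $\nabla f_\pm(0)=b$. So $x_1=b$, and
$$f_\pm(x_1)=1+\Big(\frac\theta{1+R^{-2}}\Big)^k\big(\pm1+G[b,\dots,b]\big),\qquad G[b,\dots,b]\sim\mathcal N(0,1/D).$$
With $c=\theta/(2+2R^{-2})$, an estimate within $c^k$ identifies the sign, outside an event of probability $o(1)$.

Given $b$, the restriction to $E_N$ depends only on the entries of $G\pm b^{\otimes k}$ with all indices at most $N$. These two Gaussian laws are within TV distance $\sqrt D\,\|P_Nb\|^k$. By Markov's inequality, $\|P_Nb\|^2\le10N/D$ with probability at least $0.9$. For $N\le D^{1-1/k}/100$, the total TV is therefore at most $0.1+10^{-k/2}\le0.2$. Lemma 3 completes the proof. ∎

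### B.6 Proof of Proposition 1

(a) Count $\hat x$ as one more query. By Lemma 3, $f(\hat x)/\max f$ is bounded above by a variable distributed as $\|P_{N+1}b\|^2$. Its mean is $(N+1)/D$, so Markov's inequality gives the claim.

(b) Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$. For a uniform unit vector $b$, put
$$f_\pm(x)=2b^\top x-\|x\|^2\pm\theta\,\psi(\|x-b\|^2).$$
For a small absolute constant $\theta>0$, the stated derivative bounds hold. The point $b$ is critical, so $\max f_\pm=1\pm\theta$.

The two restrictions to $E_N$ coincide unless $\|P_Nb\|^2>3/4$. For $N\le D/8$, this event has probability at most $1/6$. By Lemma 3, the maximum cannot be estimated within $\theta/2$. ∎
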